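\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tvec}{vec}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\bThe}{\bm{\Theta}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Convergence Rates of EiGLasso\\
for Sparse Kronecker-Sum Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

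\begin{document}
\maketitle

\begin{abstract}
A Kronecker sum of two sparse matrices can describe dependence along both the rows and the
columns of a data matrix. Yoon and Kim estimate this model with EiGLasso, a Newton-type method
whose convergence is quadratic when the Hessian is exact and linear when it is approximated.
The analysis is complicated by a non-smooth penalty, a singular Hessian, and an active set that
changes between iterations. In this paper, we derive both rates from one inequality, the
optimality condition of the Newton subproblem. We evaluate it at zero, and at the direction
toward the optimum with its inactive entries erased. This gives a global linear rate for either
Hessian and, for the exact Hessian, unit steps and a quadratic rate near the optimum. The proof
is self-contained. It needs no separate global convergence argument, no Lipschitz constant for
the Hessian, and no strict complementarity.
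\end{abstract}

\section{Introduction}

Matrix-valued data, such as expression levels of genes in related individuals, are often
dependent along both axes. One way to model them is a Gaussian distribution whose inverse
covariance is the Kronecker sum of a feature graph and a sample graph
\citep{biglasso,teralasso}. EiGLasso \citep{yoonkim} fits this model by minimizing an
$L_1$-regularized quadratic approximation over an active set and then performing a line search.
Its main guarantee \citep[Theorem 13]{yoonkim} concerns the phase near the optimum in which the
line search returns unit steps. It states that convergence in this phase is quadratic for the
exact Hessian and linear for the approximate one.

Three features keep this theorem from being an immediate case of the standard theory of
proximal Newton methods. The exact Hessian is singular at every point, the log-determinant has
no globally Lipschitz derivatives, and each subproblem is solved over only some of the
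variables. Existing arguments treat these features separately and then invoke different
convergence theorems for the different conclusions.

In this paper, we give one direct argument. Our simplification has two parts. First, we compare
the Newton direction with the direction toward the optimum after erasing the entries that the
algorithm may not change. Erasing them increases neither the linearized objective nor the
Frobenius norm, and a linear rate from any starting point follows. Near the optimum there is
nothing to erase, and the same comparison gives the quadratic rate. Second, we measure errors on
the Kronecker sum itself. There the singularity disappears, and the Taylor remainders are
explicit functions of eigenvalues. The result contains the original theorem and does not assume
unit steps.

Section~\ref{sec:related} sets up the problem and reviews earlier proofs.
Section~\ref{sec:eiglasso} describes the algorithm, Section~\ref{sec:convg} proves the theorem,
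and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

For observations $\bY^1,\ldots,\bY^n\in\mathbb{R}^{q\times p}$, let
$\bU=\frac1n\sum_i\tvec(\bY^i)\tvec(\bY^i)^T$. The parameters are symmetric matrices $\bThe$
and $\bPsi$ of orders $p$ and $q$, and
$\bOm=\bThe\oplus\bPsi=\bThe\otimes\bI_q+\bI_p\otimes\bPsi$. The estimator minimizes
\begin{equation}\label{eq:obj}
f(\bOm)=\tr(\bU\bOm)-\log\det\bOm+h(\bOm),\qquad
h(\bOm)=q\gamma_{\bThe}\|\bThe\|_{1,\mathrm{off}}+p\gamma_{\bPsi}\|\bPsi\|_{1,\mathrm{off}},
\end{equation}
over Kronecker sums $\bOm\succ0$, where $\gamma_{\bThe},\gamma_{\bPsi}\ge0$. The penalty is a
convex function of $\bOm$, because the off-diagonal entries of $\bThe$ and $\bPsi$ are entries
of $\bOm$. In terms of $\bm{S}=\frac1{nq}\sum_i\bY^{iT}\bY^i$ and
$\bm{T}=\frac1{np}\sum_i\bY^i\bY^{iT}$, we have
$\tr(\bU\bOm)=q\tr(\bm{S}\bThe)+p\tr(\bm{T}\bPsi)$. Our only assumption on the problem is that
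a minimizer $\bOm^*$ exists. Appendix~A verifies this when the regularization parameters and
the diagonals of $\bm{S}$ and $\bm{T}$ are positive.

\citet{yoonkim}, whose 2021 preprint is our reference for statements and proofs, follow the
analysis of QUIC \citep{quic}. They study the spectra of the two Hessians and obtain global
convergence from the block coordinate descent theory of \citet{tseng}. For the local rates they
pass to a smooth problem, using the constrained Newton theorem of \citet{dunn} for the exact
Hessian and the analysis of steepest descent in \citet{boyd} for the approximate one.

The shortest alternative that we know of combines three works. \citet{lss} prove quadratic
convergence of proximal Newton methods from a Lipschitz Hessian and the nonexpansiveness of a
scaled proximal map. \citet{leewright} prove a global linear rate for approximate Hessians by
comparing the step with points on the segment toward the optimum. \citet{yen} handle a Hessian
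with a constant null space by passing to a reduced space. To reach EiGLasso along this route,
one must still localize the smoothness assumptions and account for the active set, since these
rates concern subproblems in all the variables. The latter step is sometimes left aside:
\citet{zhong} omit the active set in their rate analysis, and \citet{scheinberg} use it as a
heuristic. \citet{dirty} give convergence guarantees for active subspaces, and
\citet{nghia} recently obtained a quadratic rate without strict complementarity for a different
method, which inserts proximal gradient steps.

Several ideas below come from this literature, and we reprove what we use.
Eq.~\eqref{eq:key} is the standard optimality condition of the subproblem, and its case $v=0$
appears in \citet{tseng}. Combining it with the optimality condition at $\bOm^*$ is the
mechanism behind the quadratic rate in \citet{lss}. Working with $\bOm$ is an instance of the
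reduction in \citet{yen}, and \citet{yoonkim} also do so for their line search. The bounds in
Lemma~\ref{lem:expand} are self-concordance bounds \citep{nesterov}, which \citet{trandinh} used
to select proximal Newton step sizes. Our contribution is the comparison with the erased
direction, together with an arrangement in which this one comparison yields both rates for the
algorithm with its active set.

\section{EiGLasso}\label{sec:eiglasso}

We restate the algorithm in terms of quadratic forms. A lower-case letter such as
$v=(\bV_{\bThe},\bV_{\bPsi})$ denotes a pair of symmetric matrices, and the matching capital
denotes its Kronecker sum, $\bV=\bV_{\bThe}\oplus\bV_{\bPsi}$. The current estimate is
$x=(\bThe,\bPsi)$, with Kronecker sum $\bOm\succ0$ and $\bW=\bOm^{-1}$.

\subsection{Identifying Parameters with Trace Ratio}\label{sec:trace}

Fix a trace ratio $\rho>0$, and call $v$ \emph{normalized} if
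$\tr\bV_{\bPsi}=\rho\tr\bV_{\bThe}$. Two pairs have the same Kronecker sum exactly when they
differ by some $(c\bI_p,-c\bI_q)$. This shift changes $\tr\bV_{\bPsi}-\rho\tr\bV_{\bThe}$ by
$-c(q+\rho p)$, so $v\mapsto\bV$ is a linear bijection from normalized pairs to Kronecker sums.
EiGLasso reports the normalized pair. A norm of $\bOm-\bOm^*$ is therefore a norm of the error
in the reported $(\bThe,\bPsi)$, and it suffices to prove rates for $\bOm$. Expanding the square
gives
\begin{equation}\label{eq:frob}
\|\bV\|_F^2=q\|\bV_{\bThe}\|_F^2+p\|\bV_{\bPsi}\|_F^2+2\tr\bV_{\bThe}\tr\bV_{\bPsi},
\end{equation}
and the last term is non-negative for normalized $v$.

\subsection{Exact and Approximate Hessians}

The exact Hessian of the smooth part of Eq.~\eqref{eq:obj} is the bilinear form
$H(v,v')=\tr(\bW\bV\bW\bV')$. Thus $H(v,v)=\|\bV\|_{\bOm}^2$ for the norm
$\|\bV\|_{\bOm}=\|\bW^{1/2}\bV\bW^{1/2}\|_F$, which satisfies
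\begin{equation}\label{eq:norms}
\lambda_{\min}(\bOm)\|\bV\|_{\bOm}\le\|\bV\|_F\le\lambda_{\max}(\bOm)\|\bV\|_{\bOm}.
\end{equation}
Choose orthonormal eigenbases of $\bThe$ and $\bPsi$, with eigenvalues $\lambda_{\bThe,l}$ and
$\lambda_{\bPsi,k}$ in increasing order. Let $a_{lm}$ and $b_{kj}$ be the entries of
$\bV_{\bThe}$ and $\bV_{\bPsi}$ in these bases. In the product basis, $\bW$ is diagonal with
entries $w_{lk}=(\lambda_{\bThe,l}+\lambda_{\bPsi,k})^{-1}>0$, so
\begin{equation}\label{eq:hess}
H(v,v)=\underbrace{\sum_{k,l,m}w_{lk}w_{mk}a_{lm}^2}_{\|\bV_{\bThe}\otimes\bI_q\|_{\bOm}^2}
+\underbrace{\sum_{l,k,j}w_{lk}w_{lj}b_{kj}^2}_{\|\bI_p\otimes\bV_{\bPsi}\|_{\bOm}^2}
+2\sum_{l,k}w_{lk}^2a_{ll}b_{kk}.
\end{equation}
The approximate Hessian $\hat H$ with parameter $K\ge1$ is obtained by deleting the third sum,
replacing $k$ by $\min\{k,K\}$ in the terms of the first, and replacing $l$ by $\min\{l,K\}$ in
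the terms of the second. From now on, $B$ denotes whichever of $H$ and $\hat H$ is in use.

\begin{lemma}\label{lem:hess}
Every pair satisfies $B(v,v)\ge\frac12\|\bV\|_{\bOm}^2$. Every normalized pair satisfies
$B(v,v)\le\lambda_{\min}(\bOm)^{-2}\|\bV\|_F^2$.
\end{lemma}
\begin{proof}
For $H$, use Eq.~\eqref{eq:norms}. For $\hat H$, lowering an index can only increase $w_{lk}$,
so
\[
\hat H(v,v)\ge\|\bV_{\bThe}\otimes\bI_q\|_{\bOm}^2+\|\bI_p\otimes\bV_{\bPsi}\|_{\bOm}^2
\ge\tfrac12\|\bV\|_{\bOm}^2.
\]
The upper bound follows from $w_{lk}\le\lambda_{\min}(\bOm)^{-1}$ and Eq.~\eqref{eq:frob}.
\end{proof}

\subsection{Active Set and Line Search}

Let $i$ range over the $p^2+q^2$ entries of a pair. The weight $\gamma_i$ equals
$q\gamma_{\bThe}$ or $p\gamma_{\bPsi}$ on the off-diagonal entries of the respective matrix, and
$0$ on the diagonals. With $G$ the gradient of the smooth part at $x$, the linearized change in
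the objective is the convex function
\begin{equation}\label{eq:ell}
\ell(\bV)=\tr\big((\bU-\bW)\bV\big)+h(\bOm+\bV)-h(\bOm)
=\sum_i\big(G_iv_i+\gamma_i|x_i+v_i|-\gamma_i|x_i|\big).
\end{equation}
An off-diagonal entry is \emph{fixed} if $x_i=0$ and $|G_i|\le\gamma_i$. All other entries,
including the unpenalized diagonals, are \emph{active}. Let $\mathcal{A}$ be the subspace of
pairs that vanish on the fixed entries. An iteration of EiGLasso computes
\begin{equation}\label{eq:newton}
d\in\argmin_{v\in\mathcal{A}}\ \ell(\bV)+\tfrac12B(v,v),\qquad\delta=\ell(\bD),
\end{equation}
and moves to $x+\alpha d$. The step size $\alpha$ is the first of $1,\beta,\beta^2,\ldots$ with
\begin{equation}\label{eq:armijo}
\bOm+\alpha\bD\succ0\qquad\text{and}\qquad f(\bOm+\alpha\bD)\le f(\bOm)+\sigma\alpha\delta,
\end{equation}
where $0<\beta<1$ and $0<\sigma<\frac12$. The minimum in Eq.~\eqref{eq:newton} is attained,
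since the function minimized is coercive in $\bV$ when $B=H$ and in $v$ when $B=\hat H$. As in
the original analysis, we take the subproblem to be solved exactly. One may also require the
pairs in $\mathcal{A}$ to be normalized. The proofs in Section~\ref{sec:convg} cover both
choices, because they use only normalized test pairs.

\section{Convergence Analysis}\label{sec:convg}

We first expand the objective and bound the step size, and then prove the rates. We write
$\eps(\bOm)=f(\bOm)-f(\bOm^*)$. A star marks a quantity evaluated at $\bOm^*$ instead of $\bOm$.

\subsection{Line Search Properties}

\begin{lemma}\label{lem:expand}
Let $\mu_j$ be the eigenvalues of $\bW^{1/2}\bV\bW^{1/2}$, and let $r=\|\bV\|_{\bOm}$. If
$\bOm+\bV\succ0$, then
\begin{equation}\label{eq:expand}
f(\bOm+\bV)=f(\bOm)+\ell(\bV)+R(\bV),\qquad
R(\bV):=\sum_j\big(\mu_j-\log(1+\mu_j)\big)\ge\frac{r^2}{2(1+r)}.
\end{equation}
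If $r<1$, then $\bOm+\bV\succ0$ and $R(\bV)\le\frac{r^2}{2(1-r)}$.
\end{lemma}
\begin{proof}
We have $\bOm+\bV\succ0$ exactly when all $\mu_j>-1$. The identity follows from
$\tr(\bW\bV)=\sum_j\mu_j$ and $\det(\bOm+\bV)=\det\bOm\prod_j(1+\mu_j)$. For the remaining
claims, use $\sum_j\mu_j^2=r^2$, $|\mu_j|\le r$, and
$\mu-\log(1+\mu)=\mu^2\int_0^1\frac{u\,du}{1+u\mu}$.
\end{proof}

Applied at the optimum, this expansion controls the level set
$\mathcal{U}=\{\bOm\succ0: f(\bOm)\le f(\bOm^0)\}$ of a starting point $\bOm^0\succ0$.

\begin{lemma}\label{lem:level}
We have $\ell^*\ge0$. There are constants $\underline\lambda,\bar\lambda,c>0$ such that every
$\bOm\in\mathcal{U}$ satisfies $\underline\lambda\bI\preceq\bOm\preceq\bar\lambda\bI$ and
$\eps(\bOm)\ge c\|\bOm-\bOm^*\|_F^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:expand} and convexity,
$0\le\eps(\bOm^*+u\bV)\le u\ell^*(\bV)+O(u^2)$ as $u\downarrow0$. Hence $\ell^*\ge0$, and so
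$R^*(\bOm-\bOm^*)\le\eps(\bOm)\le\eps(\bOm^0)$. The function $\mu-\log(1+\mu)$ is non-negative
and tends to infinity at both ends of $(-1,\infty)$. The eigenvalues $1+\mu_j$ of
$(\bW^*)^{1/2}\bOm(\bW^*)^{1/2}$ thus stay in a compact subset of $(0,\infty)$, which gives
$\underline\lambda$ and $\bar\lambda$. In particular $\|\bOm-\bOm^*\|_{\bOm^*}$ is bounded, and
the lower bound in Eq.~\eqref{eq:expand} gives $c$.
\end{proof}

The next lemma states the inequality on which the proof rests.

\begin{lemma}\label{lem:key}
For every $v\in\mathcal{A}$,
\begin{equation}\label{eq:key}
\delta+B(d,d-v)\le\ell(\bV).
\end{equation}
In particular, $\delta\le0$ and $B(d,d)\le|\delta|$. The line search terminates, and
\begin{equation}\label{eq:decrease}
f(\bOm)-f(\bOm+\alpha\bD)\ge\frac{\sigma\beta|\delta|}{2+\sqrt{2|\delta|}}.
\end{equation}
If $B=H$ and $\|\bD\|_{\bOm}\le\frac{1-2\sigma}{2-2\sigma}$, then $\alpha=1$.
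\end{lemma}
\begin{proof}
Compare $d$ with $d+u(v-d)$ in Eq.~\eqref{eq:newton}. Convexity of $\ell$ gives
$0\le u\big(\ell(\bV)-\delta+B(d,v-d)\big)+O(u^2)$ as $u\downarrow0$, which is
Eq.~\eqref{eq:key}. Taking $v=0$ gives $B(d,d)\le-\delta$.

Let $r=\|\bD\|_{\bOm}$. For a trial step $\alpha\le1$ with $\alpha r<1$, Lemma~\ref{lem:expand}
and convexity give $\bOm+\alpha\bD\succ0$ and
\[
f(\bOm+\alpha\bD)-f(\bOm)\le\alpha\delta+\frac{\alpha^2r^2}{2(1-\alpha r)}.
\]
The step is therefore accepted if the last term is at most $(1-\sigma)\alpha|\delta|$. By
Lemma~\ref{lem:hess}, $r^2\le2|\delta|$. For $\alpha\le1/(2+r)$, the last term is then at most
$\alpha r^2/4\le\alpha|\delta|/2$. Backtracking thus stops at some $\alpha\ge\beta/(2+r)$, and
Eq.~\eqref{eq:decrease} follows. If $B=H$, then $r^2\le|\delta|$, and the stated bound on $r$
gives $\frac1{2(1-r)}\le1-\sigma$, so $\alpha=1$ is accepted.
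\end{proof}

\subsection{Convergence Rates}

\begin{theorem}\label{thm:main}
Let $\bOm^t$ be the iterates of EiGLasso from any Kronecker sum $\bOm^0\succ0$. There are
constants $\tau\in(0,1)$ and $C$ for which the following hold.
\begin{enumerate}
\item[(a)] With the exact Hessian, or the approximate Hessian for any $K$, every $t\ge0$ has
\[
\eps(\bOm^{t+1})\le\tau\,\eps(\bOm^t)\qquad\text{and}\qquad
\|\bOm^t-\bOm^*\|_F\le C\tau^{t/2}.
\]
\item[(b)] With the exact Hessian, for all sufficiently large $t$ the step size is $1$ and
\[
\|\bOm^{t+1}-\bOm^*\|_F\le C\|\bOm^t-\bOm^*\|_F^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:key}, the iterates stay in $\mathcal{U}$. Put $\bOm=\bOm^t$,
$\eps=\eps(\bOm)$, $\bE=\bOm^*-\bOm$, and $s=\|\bE\|_{\bOm}$. By Lemma~\ref{lem:level}, $s$ is
at most a constant $\bar s$. Let $e$ be the normalized pair with Kronecker sum $\bE$, and let
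$v$ be $e$ with its fixed entries set to zero. Then $v$ is normalized and lies in $\mathcal{A}$.
Both parts follow from Eq.~\eqref{eq:key} with this $v$.

\medskip\noindent
(a) A fixed entry contributes $G_ie_i+\gamma_i|e_i|\ge0$ to $\ell(\bE)$ in Eq.~\eqref{eq:ell}.
Erasing it can only decrease $\ell$, so Eq.~\eqref{eq:expand} gives
\[
\ell(\bV)\le\ell(\bE)=-\eps-R(\bE)\le-\eps-\frac{s^2}{2(1+s)}.
\]
By Eq.~\eqref{eq:frob}, also $\|\bV\|_F\le\|\bE\|_F\le\bar\lambda s$. Lemma~\ref{lem:hess} then
gives $B(v,v)\le\kappa^2s^2$ with $\kappa=\bar\lambda/\underline\lambda$. From
Eq.~\eqref{eq:key}, the Cauchy--Schwarz inequality, and the arithmetic--geometric mean
inequality,
\[
\eps+\frac{s^2}{2(1+s)}\le|\delta|+B(d,v)\le|\delta|+\kappa s\sqrt{|\delta|}
\le|\delta|+\frac{\kappa^2(1+s)}{2}|\delta|+\frac{s^2}{2(1+s)}.
\]
Hence $|\delta|\ge\eps/M$ with $M=1+\kappa^2(1+\bar s)/2$. The right-hand side of
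Eq.~\eqref{eq:decrease} increases with $|\delta|$, and $\eps/M\le\eps(\bOm^0)$. Therefore
\[
\eps(\bOm^{t+1})\le\tau\eps,\qquad
\tau=1-\frac{\sigma\beta}{M\big(2+\sqrt{2\eps(\bOm^0)}\big)}.
\]
The bound on the iterates follows from Lemma~\ref{lem:level}.

\medskip\noindent
(b) By (a), for large $t$ we have $s<\frac12$, and every non-zero entry of $\bOm^*$ is non-zero
in $\bOm$. A fixed entry is then zero in both matrices, so $v=e$. Put
$\bZ=\bD-\bE=\bOm+\bD-\bOm^*$. Eq.~\eqref{eq:key} and the inequality $\ell^*(\bZ)\ge0$ read
\begin{align*}
\tr\big((\bU-\bW)\bZ\big)+h(\bOm^*+\bZ)-h(\bOm^*)+\tr\big(\bW(\bZ+\bE)\bW\bZ\big)&\le0,\\
\tr\big((\bU-\bW^*)\bZ\big)+h(\bOm^*+\bZ)-h(\bOm^*)&\ge0.
\end{align*}
Subtracting cancels the data and the penalty, and leaves
\[
\|\bZ\|_{\bOm}^2\le-\tr\big((\bW^*-\bW+\bW\bE\bW)\bZ\big).
\]
Let $\bX=\bW^{1/2}\bE\bW^{1/2}$, so that $\|\bX\|_F=s$. Then
\[
\bOm^{1/2}(\bW^*-\bW+\bW\bE\bW)\bOm^{1/2}=(\bI+\bX)^{-1}-\bI+\bX=\bX^2(\bI+\bX)^{-1}.
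\]
This matrix has Frobenius norm at most $s^2/(1-s)$, so the Cauchy--Schwarz inequality gives
\[
\|\bZ\|_{\bOm}\le\frac{s^2}{1-s}\le2s^2.
\]
In particular, $\|\bD\|_{\bOm}\le s+2s^2\to0$, and Lemma~\ref{lem:key} gives $\alpha=1$ for
large $t$. Then $\bZ=\bOm^{t+1}-\bOm^*$, and Eq.~\eqref{eq:norms} yields
$\|\bZ\|_F\le2\bar\lambda\underline\lambda^{-2}\|\bE\|_F^2$.
\end{proof}

Together with Section~\ref{sec:trace}, this proves the theorem of \citet{yoonkim}. Part (b) is
their quadratic rate. Part (a) is linear convergence in the sense of the steepest-descent
analysis that they invoke, and it holds whichever steps the line search selects. This matters
because the approximate Hessian can reject unit steps arbitrarily close to the optimum
(Appendix~B). Under their hypothesis of unit steps, the distance to the optimum also contracts at
every late iteration. The proof adds a classical finite identification argument \citep{burke}.

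\begin{corollary}\label{cor:unit}
Suppose that $\alpha=1$ for all large $t$, and let $\sqrt\tau<\tau'<1$. Then, for all large $t$,
\[
\|\bOm^{t+1}-\bOm^*\|_{\bOm^*}\le\tau'\|\bOm^t-\bOm^*\|_{\bOm^*}.
\]
\end{corollary}
\begin{proof}
Let $t$ be large, and let $i$ be an off-diagonal entry with $x_i^{t+1}\ne0$. This entry was
active at step $t$. Let $v$ have ones at $i$ and its transposed position, and zeros elsewhere.
Differentiating Eq.~\eqref{eq:newton} at $d$ along $v$ gives
\[
2\,\big|G_i^t+\gamma_i\sign x_i^{t+1}\big|=|B(d,v)|\le\sqrt{|\delta|\,B(v,v)}.
\]
The right-hand side tends to zero by Eq.~\eqref{eq:decrease} and Lemma~\ref{lem:hess}, and
$G^t\to G^*$. There are only finitely many numbers $G_i^*\pm\gamma_i$, so eventually
$G_i^*+\gamma_i\sign x_i^{t+1}=0$ for all such $i$. Thus $G_i^*x_i^t+\gamma_i|x_i^t|=0$ for all
off-diagonal $i$ and all large $t$, and by taking limits the same holds at the optimum. On the
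diagonals, $G_i^*=0$ because $\ell^*\ge0$. By Eq.~\eqref{eq:ell}, $\ell^*(\bOm^t-\bOm^*)=0$, so
$\eps(\bOm^t)=R^*(\bOm^t-\bOm^*)$. For $r_t=\|\bOm^t-\bOm^*\|_{\bOm^*}$, Lemma~\ref{lem:expand}
and Theorem~\ref{thm:main}(a) now give $r_{t+1}^2/(1+r_{t+1})\le\tau r_t^2/(1-r_t)$. Since
$r_t\to0$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We obtained both convergence rates of EiGLasso by evaluating the optimality condition of its
subproblem at two points. The first bounds the step size. The second gives the global linear
rate and, once no entry needs to be erased, the quadratic rate. The proof of
Theorem~\ref{thm:main} does not require the active set to stabilize.

The approximate Hessian entered the estimates only through Lemma~\ref{lem:hess}, so part (a)
applies to any positive definite approximation with the same two bounds. Like the original
theorem, ours treats exact solutions of the subproblem. Extending the argument to a bounded
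number of coordinate descent sweeps is a natural next step.

\section*{Appendix A. Existence of the Optimum}

We check the analogue of the condition in \citet[Lemma 2]{quic}. Suppose that
$\gamma_{\bThe},\gamma_{\bPsi}>0$ and that all diagonal entries of $\bm{S}$ and $\bm{T}$ are at
least $m>0$. Choose $\eta\in(0,1]$ with $\eta|[\bm{S}]_{jk}|\le\gamma_{\bThe}$ and
$\eta|[\bm{T}]_{jk}|\le\gamma_{\bPsi}$ for all $j\ne k$. If $\bOm\succ0$, then
$\lambda_{\bThe,1}+\lambda_{\bPsi,1}>0$, so after a shift we may take $\bThe,\bPsi\succ0$. Since
$\tr(\bU\bOm)\ge0$,
\begin{align*}
\tr(\bU\bOm)+h(\bOm)&\ge\eta\tr(\bU\bOm)+h(\bOm)\\
&\ge\eta\Big(q\sum_j[\bm{S}]_{jj}[\bThe]_{jj}+p\sum_k[\bm{T}]_{kk}[\bPsi]_{kk}\Big)
\ge\eta m\tr\bOm.
\end{align*}
Thus $f(\bOm)\ge\sum_j\big(\eta m\lambda_j(\bOm)-\log\lambda_j(\bOm)\big)$. Each summand is
bounded below and tends to infinity as $\lambda_j(\bOm)$ tends to $0$ or $\infty$. The level
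sets of $f$ are therefore compact, and a minimizer exists.

\section*{Appendix B. Step Size with the Approximate Hessian}

Let $\bm{S}=\bI_p$ and $\bm{T}=\bI_q$, so that $\bOm^*=\bI$, and take $\bOm=z\bI$ with $z>0$.
For every $K$,
\[
G=(1-z^{-1})(q\bI_p,\,p\bI_q),\qquad
\hat H(v,v)=z^{-2}\big(q\|\bV_{\bThe}\|_F^2+p\|\bV_{\bPsi}\|_F^2\big).
\]
Without the normalization constraint, Eq.~\eqref{eq:newton} gives $d=z(1-z)(\bI_p,\bI_q)$.
Writing $\mu=2(1-z)$, we obtain $\bD=\mu\bOm$ and $\delta=-pq\mu^2/2$. By
Eq.~\eqref{eq:expand},
\[
f(\bOm+\bD)-f(\bOm)=pq\big(\mu-\log(1+\mu)-\mu^2/2\big)=O(|\mu|^3).
\]
This exceeds $\sigma\delta$ for all small $\mu\ne0$. The unit step thus fails
Eq.~\eqref{eq:armijo} at points arbitrarily close to the optimum.

\end{document}
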